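# The Price of Ordering Nonlinear Reduced Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

One proper orthogonal decomposition (POD) contains the best linear model of every dimension. Nonlinear methods such as OPINE and nested dropout imitate this property: they share one encoder and one decoder, and obtain smaller models by projecting the latent vector. We determine what this sharing costs compared with autoencoders built separately for each dimension. Stability is measured by the condition number, the product of the Lipschitz constants of encoder and decoder. Suppose that separate models of dimensions $r=1,\dots,R$ have bounded condition numbers, and that the shared model may spend $Ar$ coordinates to match the $r$-th error up to a constant factor. When $A$ exceeds an absolute constant and the ambient dimension is large enough, the best condition number that can be guaranteed is of order $\sqrt{1+\log R/\log A}$. The upper bound holds for every data distribution, does not grow with the grid size, and is attained by an invertible change of coordinates followed by ordinary POD. The lower bound holds for every shared model, invertible or not, however large the constant allowed in the error.

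## 1 Introduction

Reduced models of a physical field are usually wanted at several sizes. In the linear case this costs nothing. The optimal subspaces are nested, and a single orthogonal change of variables displays all of them.

Nonlinear autoencoders can be much more compact, but they are normally trained for one latent dimension at a time. Ouyang, Ke and Wang (2026) proposed OPINE to recover the missing structure. It applies POD after a learned invertible map, so that truncating the basis gives all smaller models. Their experiments leave open how much the truncation loses. On channel flow, truncated models come within 4% of separately trained ones at the larger dimensions. On Kolmogorov flow at dimension 128, the errors are $0.0743$ and $0.0340$. Better training might remove such gaps, or the best nonlinear coordinates at different dimensions might be incompatible.

We show that they can be incompatible, and we find the exact order of the worst case. The key idea is that resolving a set with few coordinates can force the encoder to oscillate. A separate model with more coordinates can drop these oscillations. A shared encoder must keep them, and their energies add. Our contributions are:

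- **Construction:** for every distribution, one invertible map followed by POD matches all stable autoencoders of dimension at most $R$, up to constant factors in dimension and error, with condition number $O(\sqrt{\log R})$ (Theorem 1; Section 3; Appendix B).
- **Lower bound:** no shared encoder and decoder can do better in general, even without invertibility (Theorem 2; Section 4; Appendix A).
- **Trade-off:** the two bounds also agree in their dependence on the dimension overhead, and no overhead that depends only on $r$ keeps the condition number bounded (Section 3.1).

## 2 Related Work

The results draw on three subjects.

**Stable and ordered representations.** Cohen, DeVore, Petrova and Wojtaszczyk (2022) made Lipschitz encoder–decoder pairs a benchmark for nonlinear approximation, treating each dimension separately. Nested dropout orders the coordinates of one model during training (Rippel et al., 2014; Bekasov and Murray, 2020). For finite point sets, prioritized embeddings give the $j$-th point few nonzero coordinates (Elkin et al., 2018). Mahabadi et al. (2018) achieve $O(\log^{3+\varepsilon}j)$ coordinates with distortion $O(\log\log j)$. Their benchmark is the number of points. Ours is the dimension of the best stable autoencoder, which can be arbitrarily smaller than the logarithm of that number. We know of no earlier unbounded lower bound for this comparison.

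**Invertible maps.** An embedding extends to an invertible map after dimensions are added, by the two-shear trick of Klee (1955); see Mahabadi et al. (2018) for a quantitative relative. Extensions within the same space are known for smooth embeddings (Puthawala et al., 2022) and semialgebraic ones (Birbrair et al., 2020). We need dimension-free constants for arbitrary closed sets, and prove such a statement as a tool.

**Obstructions to embedding.** The accumulation of squared stretch over scales goes back to Laakso-type examples (Lang and Plaut, 2001). The work closest to our lower bound is OpenAI (2026), which constructs a doubling subset of Hilbert space with no bi-Lipschitz embedding in finite dimension. We borrow its crossing colored strips and its lexicographic maximization of derivatives. Our sets must remain embeddable at every level. The new ingredients are flexible columns whose cost can be both paid and forced, a stopping rule for that cost, and a Borsuk–Ulam argument in place of volume counting.

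## 3 Method

Section 3.1 states the results. Sections 3.2 and 3.3 prove the upper bound.

### 3.1 Representation

Snapshots are drawn from a probability measure $\mu$ on $\mathbb R^N$ with finite second moment. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\mu$ for the root mean square under $\mu$. When a pair $x,x'$ is under discussion, $\Delta g=g(x)-g(x')$. The letters $C,c$ denote positive absolute constants.

An *autoencoder of dimension $r$* is a pair of Lipschitz maps $E:\mathbb R^N\to\mathbb R^r$ and $D:\mathbb R^r\to\mathbb R^N$. Its error is $\|x-D(E(x))\|_\mu$ and its *condition number* is $\operatorname{Lip}E\cdot\operatorname{Lip}D$.

A *shared model* consists of Lipschitz maps $F:\mathbb R^N\to\mathbb R^M$ and $G:\mathbb R^M\to\mathbb R^N$, for any $M$, and orthogonal projections $P_n$ of rank at most $n$. Its reconstructions are
$$\hat x_n=G(P_nF(x)),$$
and its condition number is $\operatorname{Lip}F\cdot\operatorname{Lip}G$. The *OPINE model* of a bi-Lipschitz homeomorphism $f$ of $\mathbb R^N$ has $F=f-\bar f$ and $G=f^{-1}(\bar f+\cdot)$, where $\bar f$ is the mean of $f(x)$. Its $P_n$ are the POD projections of $f(x)$, with $P_n=I$ for $n\ge N$.

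**Theorem 1 (One map for all dimensions).** *Let $L\ge1$, and let $R\ge2$, $A\ge C$ and $N\ge CR\log(LR)$ be integers. For any $\mu$, consider autoencoders of dimensions $r=1,\dots,R$ with errors $e_r$ and condition numbers at most $L$. There is a homeomorphism $f$ of $\mathbb R^N$ with*
$$\operatorname{Lip}f\cdot\operatorname{Lip}f^{-1}\le CL^4\sqrt{1+\log_AR}$$
*whose OPINE model satisfies $\|x-\hat x_{Ar}\|_\mu\le CL^4e_r$ for every $r\le R$.*

**Theorem 2 (The loss is unavoidable).** *There is an absolute constant $L_0$ with the following property. Let $B\ge1$, and let $A\ge2$, $R\ge5A$ and $N\ge AR+4$ be integers. There are a finitely supported $\mu$ and autoencoders of dimensions $r=1,\dots,R$, with errors $e_r$ and condition numbers at most $L_0$, such that every shared model with $\|x-\hat x_{Ar}\|_\mu\le Be_r$ for all $r\le R$ satisfies*
$$\operatorname{Lip}F\cdot\operatorname{Lip}G\ge c\sqrt{\log_AR}.$$

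Thus a constant overhead $A$ costs $\Theta(\sqrt{\log R})$ in stability. Conversely, a fixed large condition number $\Lambda$ costs an overhead $A=R^{\Theta(1/\Lambda^2)}$. The proof of Theorem 2 also shows that the condition number stays unbounded if $Ar$ is replaced by any function of $r$.

We use the following classical results.

- *Kirszbraun:* a Lipschitz map from a subset of a Euclidean space into another extends to the whole space with the same constant.
- *Rademacher:* Lipschitz maps between Euclidean spaces are differentiable almost everywhere.
- *Kashin (1977):* there is an absolute $a\in(0,1]$ such that $\mathbb R^{2r}$ has an $r$-dimensional subspace on which $\|v\|_1\ge a\sqrt{2r}\,|v|$.
- *Borsuk–Ulam:* a continuous map $S^n\to\mathbb R^n$ takes the same value at some antipodal pair.
- *Lovász local lemma:* finitely many events of probability at most $p$, each independent of the family of all but $n$ of them (counting itself), can be avoided simultaneously if $epn\le1$.

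### 3.2 Invertible Map

*Selecting the dimensions.* Padding with zeros, we may assume that $e_r$ is nonincreasing. Put $\lambda=\lfloor A/42\rfloor$, which is at least $\max(2,\sqrt A)$. List the powers $1,\lambda,\lambda^2,\dots$ below $R$, followed by $R$. Keep the first entry, and then keep each entry whose error is at most half that of the last one kept. This gives dimensions $r_1<\dots<r_K$ with errors $\varepsilon_k$ such that
$$K\le2+2\log_AR,\qquad \varepsilon_{k+1}\le\varepsilon_k/2,\qquad r_1+\dots+r_k\le3r_k .$$
For each $r\le R$ there is a $k$ with
$$r_k\le\lambda r,\qquad\varepsilon_k\le2e_r.\tag{1}$$
Rescale the kept autoencoders $(E_k,D_k)$ so that $\operatorname{Lip}E_k\le1$ and $\operatorname{Lip}D_k\le L$.

*Sets on which the encoders are injective.* There are nonempty closed sets $X_k$ such that
$$|\Delta E_k|\ge\frac{|\Delta x|}{2L}\ \text{ on }X_k,\qquad \|\operatorname{dist}(x,X_k)\|_\mu\le6\varepsilon_k.\tag{2}$$
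To see this, let $t>0$ and $\epsilon(x)=t+|x-D_kE_kx|$. Go through the bands $2^it\le\epsilon<2^{i+1}t$ for $i=0,1,\dots$. In each band select a maximal set of points such that all pairs selected so far satisfy $|\Delta x|\ge2\epsilon(x)+2\epsilon(x')$. Selected pairs have $|\Delta(D_kE_k)|\ge|\Delta x|/2$, and every $x$ lies within $6\epsilon(x)$ of a selected point. Along a sequence $t\to0$, the distance functions of these sets converge locally uniformly to that of a closed set, which satisfies (2).

*Making room.* The next statement is proved in Appendix B.

**Proposition 3 (Flattening).** *Let $X\subset\mathbb R^N$ be closed and nonempty, let $L\ge2$, and let $E:X\to\mathbb R^r$ satisfy $|\Delta x|/L\le|\Delta E|\le|\Delta x|$. If $N\ge Cr\log(Lr)$, then $(E,0)$ extends to a homeomorphism $g$ of $\mathbb R^N$ with $\operatorname{Lip}g\le C$ and $\operatorname{Lip}g^{-1}\le CL$.*

Apply it to $X_K$ and write $g=(\eta,z)\in\mathbb R^{r_K}\times\mathbb R^{N-r_K}$. By (2), $\|z\|_\mu\le C\varepsilon_K$. Let $\iota(\eta)=g^{-1}(\eta,0)$. Enlarge $X_K$ to $\iota(\mathbb R^{r_K})$ and replace $E_K$ by $\eta/C$. Every $E_k$ is still $1$-Lipschitz, and $|\Delta E_k|\ge|\Delta x|/L_1$ on $X_k$, where $L_1=CL$.

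*Bounded features.* Let $U:\mathbb R^r\to\mathbb R^{2r}$ be an isometry onto Kashin's subspace, and set
$$\Phi(y)=(2r)^{-1/2}\bigl(\exp(\mathrm i\,a\sqrt{2r}\,(Uy)_l)\bigr)_{l\le2r}\in\mathbb C^{2r}.$$
Then $|\Phi|=1$ and $\operatorname{Lip}\Phi\le1$. For a unit vector $y$, the numbers $v_l=\sqrt{2r}\,(Uy)_l$ have mean square $1$ and mean modulus at least $a$. Those with $|v_l|>2/a$ contribute at most $a/2$ to the mean modulus, so the others contribute at least $a^2/4$ to the mean square. Using only these coordinates, in the direction of $\Delta y$, gives
$$|\Delta\Phi|\ge c|\Delta y|\quad\text{when }|\Delta y|\le1.\tag{3}$$

*Ordered blocks.* We wrap each encoder at the scale of the error left by the earlier ones, in the manner of Assouad (1983). Let $\delta_k=\operatorname{dist}(\cdot,X_k)$ and $d_k=\min_{j<k}\delta_j$. Let $\chi$ be the piecewise linear cutoff that equals $1$ on $[1,2]$ and $0$ outside $(1/2,4)$. Put $H_1=(\delta_1,E_1)$, and for $k\ge2$ put
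$$H_k=\bigl(\min(\delta_k,2d_k),\ d_k,\ H_{k0},\ H_{k1},\ H_{k2}\bigr),\qquad H_{ki}=\sum_{j\equiv i\ (\mathrm{mod}\ 3)}2^j\chi(2^{-j}d_k)\,\Phi\Bigl(\frac{E_k}{40L_12^j}\Bigr).$$
The sums run over $j\in\mathbb Z$, and at most one term of each is nonzero at any point. Hence $H_k$ has at most $14r_k$ real coordinates, $\operatorname{Lip}H_k\le C$, and $|H_k|\le C\delta_{k-1}$ for $k\ge2$.

The map $H=(H_1,\dots,H_K)$ satisfies
$$\operatorname{Lip}H\le C\sqrt K,\qquad|\Delta H|\ge c|\Delta x|/L^2\ \text{ on }X_K.\tag{4}$$
For the lower bound, let $s=|\Delta x|/(20L_1)$. Take the first $k$ for which one of the two points, say $x$, has $\delta_k(x)\le s$. Then $d_k>s$ at both points. If $\delta_k(x')\ge2s$, the first coordinate of $H_k$ changes by at least $s$. Otherwise, comparison with nearest points of $X_k$ gives
$$14s\le|\Delta E_k|\le20L_1s,$$
which settles the case $k=1$.

For $k\ge2$, choose $j$ with $2^j\le d_k(x)<2^{j+1}$, so that $2^j>s/2$. If $d_k(x')\notin(2^{j-1},2^{j+2})$, then $|\Delta d_k|\ge s/4$. Otherwise the same term $j$ of $H_{ki}$ is active at both points, with $\chi=1$ at $x$. Unit vectors satisfy $|u-tu'|\ge|u-u'|/2$ for $t\ge0$, so (3) gives $|\Delta H_{ki}|\ge c|\Delta E_k|/L_1$. This proves (4).

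*Two coupling layers.* Let $\widetilde H=L^{-1}H\circ\iota$, with values in $\mathbb R^n$, $n\le42R$. By (4) it is $C\sqrt K$-Lipschitz, and by Kirszbraun's theorem it has a $CL^3$-Lipschitz left inverse $\Psi$ on $\mathbb R^n$.

Split $z=(z',z'')$, where $z'$ consists of the $n$ coordinates of smallest mean square. Since $N-R\ge Kn$, we have $\sqrt K\|z'\|_\mu\le\|z\|_\mu$. Define
$$y=\sqrt K\,z'+\widetilde H(\eta),\qquad b=L^{-3}\bigl(\eta-\Psi(y)\bigr),\qquad f(x)=(y,b,z'').$$
These layers are inverted by $\eta=L^3b+\Psi(y)$ and $z'=(y-\widetilde H(\eta))/\sqrt K$. Therefore $f$ is a homeomorphism with
$$\operatorname{Lip}f\le C\sqrt K,\qquad\operatorname{Lip}f^{-1}\le CL^4 .$$

### 3.3 POD Bottleneck

Let $V_k$ be the coordinate subspace of the first $k$ blocks of $y$. Its dimension is at most $42r_k$. We bound the remaining coordinates of $f(x)$.

Since $\eta=\Psi(\widetilde H(\eta))$, we have $|b|\le C\sqrt K|z'|$. Hence $b$, $\sqrt Kz'$ and $z''$ all have norm at most $C\varepsilon_K$ in $L^2(\mu)$. Since $|x-\iota(\eta)|\le CL|z|$, block $j\ge2$ of $\widetilde H(\eta)$ is bounded by $C(\delta_{j-1}(x)+|z|)$, whose norm is at most $C\varepsilon_{j-1}$. Summing over $j>k$ gives
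$$\|\operatorname{dist}(f(x),V_k)\|_\mu\le C\varepsilon_k .$$

Given $r$, choose $k$ as in (1), so that $\dim V_k\le Ar$. The POD subspace through $\bar f$ minimizes the mean squared distance among affine subspaces of its dimension. Thus
$$\|x-\hat x_{Ar}\|_\mu\le\operatorname{Lip}f^{-1}\cdot C\varepsilon_k\le CL^4e_r,$$
which proves Theorem 1. ∎

## 4 Worst-Case Data

We first reduce Theorem 2 to a geometric statement and then describe the sets that satisfy it.

### 4.1 Nested Sets

**Proposition 4.** *Let $1\le n_1\le\dots\le n_K$ be integers and put $n_0=0$. There are nonempty sets $X_1\subset\dots\subset X_K\subset\mathbb R^{n_K+4}$ with two properties.*

*(a) Each $X_k$ embeds in $\mathbb R^{n_{k-1}+5}$ with bi-Lipschitz distortion at most an absolute constant $L_0$.*

*(b) Let $F:X_K\to\mathbb R^M$. Suppose that for each $k$ some orthogonal projection $\Pi_k$ of rank at most $n_k$ satisfies $|\Pi_k\Delta F|\ge|\Delta x|$ on $X_k$. Then $\operatorname{Lip}F\ge\sqrt K/100$.*

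*Proof of Theorem 2.* Put $r_k=n_{k-1}+5$ and $n_k=Ar_k$. Then $r_k\le5A^k$, so we may take $K=\lfloor\log_A(R/5)\rfloor\ge c\log_AR$.

There is a finite $S\subset X_K$, meeting $X_1$, such that (b) holds for the sets $S_k=S\cap X_k$ with $101$ in place of $100$. Otherwise every finite $S$ containing a fixed $x_0\in X_1$ has a counterexample. We may normalize it by $F(x_0)=0$ and $M=\sum n_k$, after projecting onto the span of the ranges of the $\Pi_k$. A cluster point of these maps and projections then contradicts (b).

Let $\mu$ be proportional to $\sum_kt^k\mu_k$, with $\mu_k$ uniform on $S_k$ and $t$ small. By (a) and Kirszbraun's theorem, there is an autoencoder of dimension $r_k$ and condition number at most $L_0$ that is exact on $S_k$ and does not depend on $t$. Use zero maps at the other dimensions.

Before normalization of $\mu$, this autoencoder has squared error $O(t^{k+1})$, while each point of $S_k$ has mass at least $t^k/|S|$. A shared model as in the theorem therefore has $|x-\hat x_{n_k}|=O(B\sqrt t)$ at every point of $S_k$, with a constant independent of the model. Choose $t$ so that this is below a quarter of the smallest distance in $S$. Then
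$$2\operatorname{Lip}G\cdot|P_{n_k}\Delta F|\ge|\Delta x|\quad\text{on }S_k,$$
and hence $\operatorname{Lip}F\cdot\operatorname{Lip}G\ge\sqrt K/202$. ∎

The same proof works with $n_k=\varphi(r_k)$ for any integer function $\varphi(r)\ge r$. This gives the remark after Theorem 2.

### 4.2 A Periodic Pattern

For each level $k$, fix distinct *colors* $u_0,\dots,u_{m-1}$ on the unit sphere of $\mathbb R^{n_k+1}\subset\mathbb R^{n_K+1}$. Choose them closed under $u\mapsto-u$, and such that every point of that sphere is at distance less than $1/(10\sqrt K)$ from a color. Extend $u_a$ to all $a\in\mathbb Z$ with period $m$, and put $\rho_{ab}=|u_a-u_b|$.

Given integers $T,W\ge2$, write $q=(p_1/T,\ p_2/W,\ p_3)$ for $p\in\mathbb R^3$. Let $I_a=[2a,2a+1]$. Let $\zeta$ be the $4$-periodic function that equals $0$ on $[0,1]$, equals $1$ on $[2,3]$, and is linear in between. For $a,b\in\mathbb Z$, the pattern has three kinds of pieces:

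- The components of $\{\zeta(q_1)=0,\ q_3\in I_a\}$ are *2-bars*. They run along $p_2$ and carry the color $u_a$.
- The components of $\{\zeta(q_1)=1,\ q_2\in I_b\}$ are *3-bars*. They run along $p_3$ and carry $u_b$.
- The *column* $\{q_3\in I_a,\ q_2\in I_b\}$ runs along $p_1$ and carries both $u_a$ and $u_b$.

The *pattern* $\mathcal P$ of type $(k,T,W)$ is the set of pairs $(p,u)$ such that $p$ lies in a piece carrying $u$. Define a *height* $\nu:\mathcal P\to[1,5]$ by $\nu=3$ on bars and, on the column $(a,b)$, by
$$\nu(p,u_a)=3+\rho_{ab}\zeta(q_1),\qquad\nu(p,u_b)=3-\rho_{ab}\bigl(1-\zeta(q_1)\bigr).\tag{5}$$
The definitions agree on overlaps. Set also $\nu(p,0)=0$. On $\mathcal P\cup(\mathbb R^3\times\{0\})$ we have, with absolute constants,
$$|\Delta p|+|\Delta\nu|\asymp|\Delta p|+|\Delta u|.\tag{6}$$
This is immediate if $|\Delta p|\ge1/2$ or if one of the points has $u=0$. Otherwise both heights are given by (5) for one pair $(a,b)$, since its extra term vanishes on bars. Then $\bigl||\Delta\nu|-|\Delta u|\bigr|\le|\Delta p|$.

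One scalar thus replaces the whole sphere of colors, at the cost of a zigzag of slope at most $2/T$ along the columns. Appendix A shows that a cost of this order cannot be avoided with $n_k$ coordinates.

### 4.3 A Hierarchy of Cells

A *brick* is a set $Q'\times\{u\}\subset\mathcal P$, where $Q'$ is an open unit lattice cube in the coordinates $q$. On a brick, $\nu$ is an affine function of $p_1$ with $|\partial_1\nu|\le1$.

Choose patterns $\mathcal P_j$, $j\ge1$, with heights $\nu_j$ and types $(k_j,T_j,W_j)$, so that every type occurs infinitely often. Let $\rho_0\in(0,1]$ be a lower bound for the distances between distinct colors of any one level. Put $\ell_j=(c\rho_0)^j$, with $c$ small.

We define a tree of *cells*. A cell is a set $Q\times\{h\}$, with $Q\subset\mathbb R^3$ an open box, together with an index, a level and a slope. The root is $(0,1)^3\times\{0\}$, with index $0$, level $1$ and slope $0$.

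Let $Q\times\{h\}$ have level $k\le K$ and slope $\sigma$. Take any $j$ larger than its index with $k_j=k$, and any brick $Q'\times\{u\}$ of $\mathcal P_j$ such that the $\ell_j$-neighborhood of $\ell_jQ'$ lies in $Q$. Then
$$\ell_jQ'\times\{h+\ell_ju\}$$
is a child of index $j$. Put $\sigma'=\sigma+\partial_1\nu_j$, with the derivative taken on the brick. If $|\sigma'|<1$, the child has level $k$ and slope $\sigma'$. Otherwise it has level $k+1$ and slope $0$. Cells of level $K+1$ have no children.

Finally, $X_k$ is the union of the cells of level at most $k$ and their children. A level ends when its zigzags have built up a slope of size one. A separate encoder for $X_k$ has enough coordinates to store the colors of all earlier levels, so it pays only for level $k$. A shared encoder pays for every level.

## 5 Conclusion

We have compared one nonlinear model, truncated to every dimension, with the best stable autoencoders built one dimension at a time. Up to constant factors the shared model loses nothing in accuracy or dimension, but in the worst case its condition number must grow like $\sqrt{\log R}$. An invertible map followed by POD attains this order. In this worst-case sense, the factorization of Ouyang, Ke and Wang is optimal among all shared models.

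**Limitations and future work.** The results concern what can be represented. They do not bound the size or training time of a network that realizes $f$. The power $L^4$ is not optimized, and Theorem 1 needs $A$ to exceed an absolute constant. The errors in Theorem 2 drop abruptly between levels, so the theorem says nothing about algebraically decaying errors or about any particular flow. The lower bound also relies on one latent metric serving all dimensions, as it does when the decoder is shared. If each prefix has its own decoder and its own normalization, concatenating the encoders $2^kE_k$ avoids the loss.

## AI Use Statement

This paper, including its proofs, was written by an AI model. It has not been checked by a human referee or a proof assistant.

## Appendix A. Analysis of the Nested Sets

This appendix proves Proposition 4 for the sets of Section 4.3.

**Notation.** A *step* is a passage from a cell to a child. A point of $X_k$, together with a line of descent from the root, can be written $x=(p,\sum_j\ell_ju^j)$. Here $u^j$ is the color used in the step of index $j$, and $u^j=0$ if there is no such step. All its steps have $k_j\le k$.

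### Proof of (a)

Define
$$E_k(x)=\Bigl(p,\ \sum_{k_j<k}\ell_ju^j,\ \sum_{k_j=k}\ell_j\nu_j(p/\ell_j,u^j)\Bigr)\in\mathbb R^3\times\mathbb R^{n_{k-1}+1}\times\mathbb R .$$
Take two points with their lines of descent. Their common steps affect only the last coordinate of $\Delta E_k$. By the stopping rule, the slopes of the common steps with $k_j=k$ sum to less than $2$ in modulus, so their effect is at most $2|\Delta p|$. If all steps are common, we are done. Otherwise let $j$ be the smallest index of a step that is not common.

If $\Delta u^j\ne0$, then $|\Delta u^j|\ge\rho_0$. The later steps contribute at most $C\ell_{j+1}$, which is a small multiple of $\ell_j|\Delta u^j|$.

If $\Delta u^j=0$, the two points lie in different children of index $j$, whose boxes are disjoint. A later step of index $i$ keeps its point at distance at least $\ell_i$ from the boundary of that box, so $\ell_i\le|\Delta p|$. The later steps then contribute at most $C|\Delta p|$.

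In both cases, using (6) when $k_j=k$,
$$|\Delta x|\asymp|\Delta p|+\ell_j|\Delta u^j|\asymp|\Delta E_k| .$$
In particular $E_k$ is well defined, and its distortion is bounded by an absolute constant. ∎

### Proof of (b)

Let $\Lambda=\operatorname{Lip}F$ and $\gamma=10^{-4}$, and suppose that $\Lambda^2<\gamma K$. Extend $F$ to the whole space by Kirszbraun's theorem.

*An extremal derivative.* Consider a cell $Q\times\{h\}$ of level $k$ and slope $\sigma$. At each point of $Q$ where $F(\cdot,h)$ is differentiable, form the triple
$$\bigl(|\partial_1F|^2-\gamma(k-1+\sigma^2),\ |\partial_2F|^2,\ |\partial_3F|^2\bigr).$$
Let $\Theta$ be the closure of the set of all these triples. It is compact, so it has a lexicographic maximum $\theta^*$.

The root shows that $\theta_1^*\ge0$, while level $K+1$ gives first coordinates at most $\Lambda^2-\gamma K<0$. Hence $\theta^*$ is approached along a sequence of points $(p^i,h^i)$ in cells of one level $k\le K$. We may assume that their slopes converge to some $\sigma\in[-1,1]$ and their differentials to some $J$.

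For every $\epsilon>0$ there are $\kappa_1,\kappa_2,\kappa_3\ge0$ such that all $t\in\Theta-\theta^*$ satisfy
$$t_1\le0,\qquad t_2+\kappa_1t_1\le\epsilon,\qquad t_3+\kappa_2t_2+\kappa_3t_1\le\epsilon.\tag{7}$$
Indeed, suppose that $\phi$ and $\psi\le0$ are continuous on a compact set and that $\phi<\epsilon$ where $\psi=0$. Then $\phi+\kappa\psi<\epsilon$ for large $\kappa$. Apply this once for the second inequality. For the third, apply it first on $\{t_1=0\}$ and then on the whole set.

*Blow-up.* Fix any $T,W$, and let $\mathcal P$ be the pattern of type $(k,T,W)$. For each $i$, choose an index $j$ of this type, let $\tilde p^i$ be a nearest point to $p^i$ in the period lattice of $\ell_j\mathcal P$, and put
$$F_i(p,u)=\ell_j^{-1}\bigl[F(\tilde p^i+\ell_jp,\ h^i+\ell_ju)-F(\tilde p^i,h^i)\bigr].$$
Take $j$ so large that all bricks meeting $\{|p|\le i\}$ give children of the cell, and that $F_i(\cdot,0)$ is within $1/i$ of the differential at $p^i$ on this ball.

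A subsequence of $F_i$ converges locally uniformly to a map $Jp+v(p,u)$ with $v(p,0)=0$. Thus $|v|\le\Lambda$ on $\mathcal P$. The children lie in $X_k$, so on the column $(a,b)$,
$$|v(p,u_a)-v(p,u_b)|\le\Lambda\rho_{ab},\qquad|\Pi_k(v(p,u_a)-v(p,u_b))|\ge\rho_{ab}.\tag{8}$$

The penalty in the triple of a child is at most $\gamma(k-1+\sigma'^2)$, whether or not the child changes level. The coefficients in (7) are nonnegative, and integrals of squared derivatives are weakly lower semicontinuous. Therefore (7) holds almost everywhere on $\mathcal P$ with
$$t_1=2\langle Je_1,\partial_1v\rangle+|\partial_1v|^2-\gamma\bigl(2\sigma\,\partial_1\nu+(\partial_1\nu)^2\bigr),$$
$$t_l=2\langle Je_l,\partial_lv\rangle+|\partial_lv|^2\qquad(l=2,3).$$
Along any segment of $\mathcal P$ in direction $l$, the integral of $2\langle Je_l,\partial_lv\rangle$ has modulus at most $4\Lambda^2$.

*Columns.* On a column with $u_a=u_b$ the height is constant. There $t_1\le0$ gives $\int_{\mathbb R}|\partial_1v|^2dp_1\le4\Lambda^2$ on almost every line. Replace $v$ by a subsequential limit of its translates by $4Ti\,e_1$, as $i\to\infty$. All the properties above persist, and now $v$ does not depend on $p_1$ on these columns.

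On a general column, for either color, $|\partial_1\nu|\le2/T$ and $\nu$ varies by at most $2$. Integrating $t_1\le0$ shows that, on almost every line and for all segments longer than a fixed length,
$$\text{the mean of }|\partial v/\partial q_1|^2\text{ is at most }5\gamma.\tag{9}$$

*Bars.* On bars $\partial_1\nu=0$. Every bar has thickness $T$ in $p_1$, and a 3-bar has thickness $W$ in $p_2$. Averaging (7) over a piece of length $S$ gives
$$\operatorname{mean}|\partial_3v|^2\le\epsilon+4\Lambda^2\Bigl(\frac1S+\frac{\kappa_2(\epsilon)}W+\frac{\kappa_3(\epsilon)}T\Bigr)\quad\text{on 3-bars},$$
$$\operatorname{mean}|\partial_2v|^2\le\epsilon'+4\Lambda^2\Bigl(\frac1S+\frac{\kappa_1(\epsilon')}T\Bigr)\quad\text{on 2-bars}.$$
Neither the $\kappa_l$ nor the number $m$ of colors depends on $T$ or $W$. Put $\beta=\gamma/(8m^4)$. Choose, in this order, $\epsilon=\beta/4$, a large $W$, $\epsilon'=\beta/(4W^2)$, and a large $T$. Then on every sufficiently long piece of an $l$-bar,
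$$\text{the mean of }|\partial v/\partial q_l|^2\text{ is at most }\beta.\tag{10}$$

*One vector for each color.* Let $S$ be a large integer. Draw $s_1$ uniformly from $\bigcup_{0\le i<S}[4i,4i+1]$, and draw $s_2,s_3$ uniformly from $\bigcup_{0\le i<S}I_{mi}$, all independently. For $0\le a,b<m$, consider the point
$$q=(s_1,\ s_2+2b,\ s_3+2a).$$
Let $\alpha_{ab}(s_1)$ and $\alpha'_{ab}(s_1)$ be the values of $v$ there with colors $u_a$ and $u_b$. The vector $y_a=\alpha_{aa}=\alpha'_{aa}$ does not depend on $s_1$.

The points defining $\alpha_{ab}(s_1)$ and $\alpha_{aa}(s_1)$ lie in one period, of $q$-length $2m$, of one 2-bar. The points defining $\alpha'_{ab}(s_1+2)$ and $\alpha'_{bb}(s_1+2)$ lie in one period of one 3-bar. By (10) and the Cauchy–Schwarz inequality,
$$\mathbb E\sum_{a,b}\Bigl(|\alpha_{ab}(s_1)-y_a|^2+|\alpha'_{ab}(s_1+2)-y_b|^2\Bigr)\le8m^4\beta=\gamma .$$
Fix $s_2,s_3$ so that the same bound holds for the expectation over $s_1$, and so that (9) holds on the lines involved. By (9),
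$$\mathbb E|\alpha'_{ab}(s_1+2)-\alpha'_{ab}(s_1)|^2\le\frac2S\cdot4S\cdot5\gamma=40\gamma .$$
So for each pair $(a,b)$ there is an $s_1$ at which $\alpha_{ab}-\alpha'_{ab}$ differs from $y_a-y_b$ by at most $(2+\sqrt{40})\sqrt\gamma<0.1$. With (8), this gives
$$|y_a-y_b|\le\Lambda\rho_{ab}+0.1,\qquad|\Pi_k(y_a-y_b)|\ge\rho_{ab}-0.1.\tag{11}$$

*Antipodal colors.* Let $(\varphi_a)$ be a partition of unity on $S^{n_k}$ subordinate to the balls of radius $1/(10\sqrt K)$ about the colors. The map $Y=\sum_a\varphi_a\Pi_ky_a$ is continuous, with values in a space of dimension at most $n_k$. By (11) and $\Lambda\le\sqrt K$, it is within $0.3$ of $\Pi_ky_a$ on the ball about $u_a$.

The Borsuk–Ulam theorem gives $u$ with $Y(u)=Y(-u)$. Take a color $u_a$ whose ball contains $u$, and let $u_b=-u_a$. Then $|\Pi_k(y_a-y_b)|\le0.6$, whereas (11) gives at least $1.9$. This contradiction proves (b). ∎

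## Appendix B. Analysis of the Flattening Map

This appendix proves Proposition 3. Klee's shears would suffice if some coordinates determined the others on $X$. We arrange this locally, one range of scales at a time, and then join the ranges. The first lemma is a local form of Kirszbraun's theorem, in the spirit of the explicit formula of Azagra, Le Gruyer and Mudarra (2021).

**Lemma 5 (Local extension).** *Let $z,h$ map a nonempty finite set $S$ into Euclidean spaces, with $|\Delta h|\le|\Delta z|$. For a probability measure $\omega$ on $S$, write $\bar z,\bar h$ for the means and put*
$$\mathcal J_w(\omega)=2\,\mathbb E|z-w|^2+2|\bar z-w|^2-\mathbb E|h-\bar h|^2 .$$
*The value of $\bar h$ at a minimizer is a well-defined, $\sqrt2$-Lipschitz function of $w$, equal to $h(s)$ at $w=z(s)$. Every minimizer is supported where $|z-w|\le10\rho$, with $\rho=\min_S|z-w|$. Deleting other points of $S$ therefore leaves the value at $w$ unchanged.*

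*Proof.* Up to a linear function of $\omega$ that does not involve $w$, the objective is $2|\bar z|^2+|\bar h|^2-8\langle w,\bar z\rangle+4|w|^2$. Adding the strong convexity inequalities for minimizers at $w$ and $w'$ gives
$$4|\Delta\bar z|^2+2|\Delta\bar h|^2\le8\langle\Delta w,\Delta\bar z\rangle\le4|\Delta w|^2+4|\Delta\bar z|^2 .$$
This proves uniqueness and the Lipschitz bound.

The variance of $h$ is at most that of $z$. Comparison with a point mass therefore gives, at a minimizer,
$$\mathbb E|z-w|^2+3|\bar z-w|^2\le\mathcal J_w\le4\rho^2 .$$
This yields the interpolation property, $|\bar z-w|\le\rho$, and $\mathbb E|z-w|\le2\rho$.

The first variation $2|z-w|^2+4\langle\bar z-w,z-w\rangle-|h-\bar h|^2$ is constant on the support. It equals its mean there, which is $\mathcal J_w+2|\bar z-w|^2\le6\rho^2$. At a support point with $|z-w|=t$ we have $|h-\bar h|\le t+2\rho$. Hence $2t^2-4\rho t-(t+2\rho)^2\le6\rho^2$, which forces $t\le10\rho$. ∎

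**Notation.** Identify $\mathbb R^r$ with the first $r$ coordinates and let $P$ be the projection onto it. Choose four mutually orthogonal subspaces of its complement, each of dimension $m=\lfloor(N-r)/4\rfloor$. For $k\in\mathbb Z$, let $\pi_k$ project onto the one numbered $k\bmod4$.

Extend $E$ and $D=E^{-1}$ by Kirszbraun's theorem, and put $h=E-P$ and $d=\operatorname{dist}(\cdot,X)$. For a small absolute constant $\theta$, let $s_k=(10^4L/\theta)^k$. Let $Z_k$ be a maximal $s_{k-2}$-separated subset of $X$.

**Lemma 6 (Local coordinates).** *There is a $\frac1{100}$-Lipschitz map $\psi_k$ from $\mathbb R^N$ to the range of $\pi_k$ such that $w_k=\pi_k+\psi_k$ satisfies $|\Delta w_k|\ge\theta|\Delta x|$ for all pairs in $Z_k$ at distance at most $4s_{k+2}$.*

*Proof.* We use the local lemma, as is common for doubling sets (Gupta et al., 2003). Rescale so that $4s_{k+2}=1$. Fix a smooth, nonnegative, positive definite function $\kappa$ supported in $[-1,1]$ with $\kappa(0)=1$. It satisfies $1-Ct^2\le\kappa(t)\le e^{-ct^2}$.

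Let $\psi$ be a centered Gaussian field with $m$ independent components, each with covariance $a_0^2m^{-1}\prod_i\kappa(x_i-x_i')$. Its increments are isotropic, with $\mathbb E|\Delta\psi|^2\asymp a_0^2\min(|\Delta x|,1)^2$.

Call $x\in Z_k$ bad if $|\psi(x)|>1/200$, or if some $x'\in Z_k$ within distance $1$ has $|\Delta\psi|>|\Delta x|/100$ or $|\Delta(\pi_k+\psi)|<\theta|\Delta x|$. For a small absolute $a_0$, Gaussian tail bounds give probability at most $2^{-m}$ to each event of the first two kinds. The bound on the Gaussian density gives $(C\theta/a_0)^m$ for the third kind, which is at most $2^{-m}$ for a small absolute $\theta$.

Badness at $x$ is independent of badness at all points farther away than $2+\sqrt N$. Applying $E$ and comparing volumes in $\mathbb R^r$, we find at most $n=(CL^5\sqrt N)^r$ points of $Z_k$ within that distance. The assumption on $N$ gives $2en^22^{-m}\le1$.

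By the local lemma and compactness, there is a map on $Z_k$ with no bad point. It is $\frac1{100}$-Lipschitz, since its values have norm at most $1/200$. Kirszbraun's theorem extends it. ∎

### Proof of Proposition 3

*One range of scales.* For $d(x)\le s_{k+1}$, let $\tau_k(x)$ be the value given by Lemma 5 for $h$ with
$$S=Z_k\cap B(x,s_{k+2}),\qquad z=2w_k/\theta,\qquad w=2w_k(x)/\theta .$$
Some point of $Z_k$ lies within $2s_{k+1}$ of $x$, and $w_k$ is $2$-Lipschitz. By Lemma 6, each $\xi\in Z_k\cap B(x,2s_{k+2})$ with $|w_k(\xi)-w_k(x)|\le40s_{k+1}$ lies within $46s_{k+1}/\theta\le s_{k+2}/2$ of $x$. So every set between $Z_k\cap B(x,s_{k+2}/2)$ and $Z_k\cap B(x,2s_{k+2})$ gives the same value.

One set thus serves any two points of the domain at distance at most $s_{k+2}/2$, and for these
$$|\Delta\tau_k|\le(3/\theta)|\Delta w_k| .\tag{12}$$
Also $\tau_k=h$ on $Z_k$, so $|\tau_k-h|\le8s_{k-2}/\theta$ on $X$.

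Put $\bar w_k=w_k+w_{k+1}$, a $2$-Lipschitz sum of orthogonal terms, and $U_k=\{s_k/2<d<s_{k+1}\}$. For $x\in U_k$, $\xi\in X$ with $|x-\xi|\le s_{k+2}/2$, and $j\in\{k,k+1\}$, we obtain
$$|\tau_j(x)-h(\xi)|\le(3/\theta)|\bar w_k(x)-\bar w_k(\xi)|+s_k/100.\tag{13}$$

*Joining the ranges.* Let
$$\rho_k(x)=\min_{\xi\in X}\Bigl\{|x-\xi|+\frac{300}\theta|\bar w_k(x)-\bar w_k(\xi)|\Bigr\},\qquad\text{so that}\quad d\le\rho_k\le601d/\theta .$$
Let $\phi_k$ be $0$ where $\rho_k\le s_{k+1}/4$, be $1$ where $\rho_k\ge s_{k+1}/2$, and be linear in $\rho_k$ in between. Define $\tau=(1-\phi_k)\tau_k+\phi_k\tau_{k+1}$ on $U_k$ and $\tau=h$ on $X$. On $U_k\cap U_{k+1}$ both formulas give $\tau_{k+1}$.

Where $\phi_k<1$, inequality (13) at the minimizing $\xi$ gives $|\tau_k-\tau_{k+1}|\le s_{k+1}/50$. Moreover,
$$|\Delta\phi_k|\le\frac4{s_{k+1}}\Bigl(|\Delta x|+\frac{300}\theta|\Delta\bar w_k|\Bigr).$$
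Combining these with (12) and (13), for $x\in U_k$ and $x'\in U_k\cup X$ with $|\Delta x|\le s_{k+2}/2$ we get
$$|\Delta\tau|\le(27/\theta)|\Delta\bar w_k|+0.08|\Delta x|.\tag{14}$$
It follows that $\eta=P+\tau$ is a $60/\theta$-Lipschitz extension of $E|_X$. To see this, use (14) along segments that miss $X$, and compare with nearest points of $X$ otherwise.

*The map.* Let $\chi_j$ be the piecewise linear cutoff equal to $1$ on $[s_{j-1}/2,s_{j+2}]$ and to $0$ outside $[s_{j-1}/4,2s_{j+2}]$. Then $|\chi_j'(t)|\le2/t$, and $\chi_j$ and $\chi_{j'}$ have disjoint supports when $|j-j'|\ge4$. Put
$$\Omega(x,p)=(I-P)(x-p)+\sum_j\chi_j\bigl(|x-p|+d(x)\bigr)\bigl(\psi_j(x)-\psi_j(p)\bigr).$$
Each term of the sum is $\frac5{100}$-Lipschitz in each variable and at most four are active, so the sum is $\frac15$-Lipschitz in each variable. Define
$$g(x)=\bigl(\eta(x),\ L^{-1}\Omega(x,D\eta(x))\bigr).$$
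Then $\operatorname{Lip}g\le C$, and $g=(E,0)$ on $X$.

*Lower bounds.* Let $x\in U_k$ and $p=D\eta(x)$. Then $|x-p|+d(x)\le62Ld(x)/\theta$, so this quantity lies in $(s_k/2,s_{k+2}/2)$. Near $(x,p)$ we therefore have
$$(\pi_k+\pi_{k+1})\,\Omega(x,p)=\bar w_k(x)-\bar w_k(p).\tag{15}$$
For any second point $x'$, put $p'=D\eta(x')$. Then $|p-p'|\le L|\Delta g|$, and hence $|\Omega(x,p)-\Omega(x',p)|\le3L|\Delta g|$. This gives
$$|(I-P)\Delta x|\le3L|\Delta g|+|\Delta x|/5.$$

Identity (15) gives $|\Delta\bar w_k|\le3L|\Delta g|$ in two cases. The first is that $x$ and $x'$ lie in a small neighborhood of a point of $U_k$. The second is that $x'\in X$, where $p'=x'$ and $\Omega(x',p')=0$. In either case, if $|\Delta x|\le s_{k+2}/2$, then (14) gives
$$|P\Delta x|\le|\Delta g|+(81L/\theta)|\Delta g|+0.08|\Delta x| .$$
Adding the last two displays yields
$$|\Delta x|\le(120L/\theta)|\Delta g|.\tag{16}$$
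If $x'\in X$ and $|\Delta x|>s_{k+2}/2$, comparison with the point of $X$ nearest to $x$ gives
$$|\Delta\eta|\ge|\Delta x|/L-61d(x)/\theta\ge|\Delta x|/(2L).$$
So (16) holds locally off $X$, and for all pairs with a point in $X$.

*Bijectivity.* Let $Y=g(X)$, a closed subset of $\mathbb R^r$. By (16), $g$ is proper and $g^{-1}(Y)=X$. By invariance of domain, $g:\mathbb R^N\setminus X\to\mathbb R^N\setminus Y$ is a proper local homeomorphism, hence a covering.

Its domain is connected, because $X$ has Hausdorff dimension at most $r<N-1$. Its target is connected and simply connected, because $Y$ lies in a subspace of codimension at least three. Thus $g$ is a homeomorphism of $\mathbb R^N$. Applying (16) along segments in the target gives $\operatorname{Lip}g^{-1}\le CL$. ∎
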